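\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}

\newcommand{\B}{\mathcal{B}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\eps}{\varepsilon}
\newcommand{\subG}{\mathsf{subG}(\eta^2)}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}[theorem]{Definition}

\title{Continuum-Armed Bandits over Besov Spaces:\\ An Elementary Proof of the Minimax Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a continuum-armed bandit, a learner seeks the maximum of an unknown function from exact or noisy evaluations. \citet{singh} stated minimax rates of simple and cumulative regret over Besov balls, and concluded that they equal the rates over H\"older balls of lower smoothness. We give a short, elementary proof of this equivalence that invokes no earlier regret bound. The noiseless theorem is proved as stated. The noisy theorem is false as stated, because its rates contain an extra logarithmic factor. We prove it with that factor removed, with matching upper and lower bounds, over the same range of smoothness and uniformly in the noise level. The lower bounds follow from counting and the Cauchy--Schwarz inequality. The upper bounds follow from interpolation, a knockout tournament, and a tree search whose cost is computed by averaging.
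\end{abstract}

\section{Introduction}

When an objective can only be evaluated one point at a time, the basic question is how much is lost in searching for its maximum. The \emph{continuum-armed bandit} problem measures this loss either at the last of $T$ queries (simple regret) or in total over all of them (cumulative regret). The answer depends on the smoothness of the objective and on the noise in the evaluations.

\citet{singh} studied objectives in a Besov ball $\B^\sigma_{p,q}$ on the $d$-dimensional cube. The main result there, given as a noiseless and a noisy theorem, is that the problem is exactly as hard as it is over a H\"older ball of order $s=\sigma-d/p$. The argument obtains its upper bounds from an embedding theorem and from earlier analyses of bandit algorithms, and its noisy lower bound from Fano's lemma.

This paper proves both sides directly. For noise level $0\le\eta\le\sqrt T$, put
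\begin{equation}\label{eq:rho}
  \rho:=\max\Bigl\{T^{-s/d},\ (\eta^2/T)^{s/(2s+d)}\Bigr\}.
\end{equation}
We show that, over either ball, minimax simple regret is of order $\rho$ for every $s>0$, and minimax cumulative regret is of order $T\rho$ for $0<s\le1$. These are the smoothness ranges of the original theorems.

One part of the original statement has to change. Theorem~9 of \citet{singh} has $\eta^2\log(T/\eta^2)$ where \eqref{eq:rho} has $\eta^2$. Our upper bounds imply the upper bounds claimed there and refute the claimed lower bounds. The equivalence of the Besov and H\"older problems is unaffected.

\paragraph{Organization} Section~\ref{sec:setup} defines the problem and proves the three facts about smooth functions that we need. Section~\ref{sec:related} compares our argument with earlier ones and credits its ingredients. Sections~\ref{sec:noiseless} and~\ref{sec:noisy} treat exact and noisy evaluations in turn, and Section~\ref{sec:conclusion} closes the paper.

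\section{Notation, Function Spaces, and Problem Setup}\label{sec:setup}

\paragraph{Notation} Fix $\X:=[0,1]^d$, $L>0$, $p,q\in[1,\infty]$, and $\sigma>d/p$, and let $s:=\sigma-d/p$. The relations $\lesssim$ and $\asymp$ hide constants that depend only on these parameters and on the wavelet basis below. Rates are asserted for all $T$ larger than such a constant. For $u\in\R^d$, $|u|$ is the maximum norm. The \emph{dyadic cubes of level $j$} are the $2^{jd}$ closed cubes $Q$ of side $h_Q=2^{-j}$ that tile $\X$. Each has $2^d$ \emph{children} at level $j+1$. Ties are broken by a fixed measurable rule.

\subsection{H\"older and Besov Balls}

\begin{definition}[H\"older Ball]
Let $k$ be the largest integer strictly below $s$. The ball $\C^s(\X,L)$ consists of the $k$ times continuously differentiable $f$ whose partial derivatives of order $k$ satisfy $|\partial^\alpha f(x)-\partial^\alpha f(y)|\le L\|x-y\|_2^{s-k}$ on $\X$.
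\end{definition}

Besov balls are defined through wavelets. Fix an integer $r>\max\{\sigma,1\}$ and a standard $r$ times continuously differentiable orthonormal wavelet basis $\{\psi_{j,\lambda}\}_{j\ge j_0}$ of $L_2(\X)$, with the scaling functions included in level $j_0$ (\citealp{cdv}; \citealp[Section~4.3]{gn}). We use only the following properties, which hold for some constant $C$.\footnote{\citet{singh} describes the wavelets of a level as having disjoint supports. In the standard smooth bases they have only bounded overlap, which is all that we assume.}
\begin{enumerate}[label=(W\arabic*),leftmargin=3.5em]
\item Every partial derivative of $\psi_{j,\lambda}$ of order $0\le m\le r$ is bounded by $C2^{j(m+d/2)}$.
\item Level $j$ has at least $2^{jd}$ elements. The support of each has volume at most $C2^{-jd}$ and meets at most $C$ supports of that level, counting itself.
\end{enumerate}

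\begin{definition}[Besov Ball]
The ball $\B^\sigma_{p,q}(\X,L)$ consists of the $f\in L_2(\X)$ with
\[
  \Bigl\|\Bigl(2^{j(\sigma+d/2-d/p)}\,\bigl\|(\langle f,\psi_{j,\lambda}\rangle)_\lambda\bigr\|_{\ell^p}\Bigr)_{j\ge j_0}\Bigr\|_{\ell^q}\le L .
\]
\end{definition}

From now on, \textbf{$\F$ denotes either $\B^\sigma_{p,q}(\X,L)$ or $\C^s(\X,L)$}. The other common meaning of $\C^s$ at integer $s$, namely $\B^s_{\infty,\infty}$, is thus covered too. The proof below shows that the wavelet series converge uniformly, so we take every $f\in\F$ to be continuous. Define
\[
  f^*:=\max_\X f,\qquad \tau(u):=\bigl(\sin^2(\pi u_i/2)\bigr)_{i=1}^d,\qquad F:=f\circ\tau,\qquad \Delta:=f^*-F .
\]
The map $\tau$ sends both $\R^d$ and $\X$ onto $\X$. Hence the \emph{gap} $\Delta$ is nonnegative on all of $\R^d$ and vanishes at some $u^*\in\X$.

\begin{lemma}[Three Properties of $\F$]\label{lem:class}
There are constants $0<a\le1\le A$ such that:
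\begin{enumerate}[label=(\alph*)]
\item For every integer $K\ge1$, $\F$ contains functions $g_1,\dots,g_K$ with disjoint supports and $\max g_i=\|g_i\|_\infty=aK^{-s/d}$.
\item On any cube $Q\subseteq\X$ of side $h$, every $f\in\F$ is uniformly within $Ah^s$ of a polynomial of degree less than $r$.
\item If $s\le1$, then $\Delta(v)\le2\Delta(u)+A|u-v|^s$ for every $f\in\F$ and all $u,v\in\R^d$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider first the H\"older ball. Part (b) is Taylor's theorem, and (c) holds because $\tau$ is Lipschitz. For (a), take a smooth bump $\varphi\ge0$ supported in $(0,1)^d$ and $m=\lceil K^{1/d}\rceil$. The functions $m^{-s}\varphi(mx-z)$, $z\in\{0,\dots,m-1\}^d$, have disjoint supports and H\"older constants $\lesssim1$. Suitable multiples of $K$ of them give (a).

Now consider the Besov ball. For (a), take the least $j\ge j_0$ with $2^{jd}\ge CK$. By (W2), we can greedily choose $K$ wavelets of level $j$ with disjoint supports. Having unit $L_2$ norm, they satisfy $\|\psi_{j,\lambda}\|_\infty\gtrsim2^{jd/2}$. So the functions $\pm L2^{-j(s+d/2)}\psi_{j,\lambda}$ lie in $\F$ and have supremum norm $\gtrsim K^{-s/d}$. Choose their signs and scale them down as needed.

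For (b) and (c), let $f_j$ be the level-$j$ part of the wavelet series of $f$. Its coefficients are at most $L2^{-j(s+d/2)}$ in absolute value. By (W1) and (W2), its derivatives of order $0\le m\le r$ are therefore $\lesssim2^{j(m-s)}$. Summing two geometric series gives
\begin{equation}\label{eq:geom}
  \sum_j2^{-js}\min\{1,(2^jh)^m\}\lesssim h^s\qquad(h>0,\ m>s).
\end{equation}
On $Q$, approximate $f_j$ by a Taylor polynomial of degree $r-1$ if $2^jh\le1$, and by zero otherwise. Then \eqref{eq:geom} with $m=r$ gives (b). Next, $f_j\circ\tau$ has size $\lesssim2^{-js}$ and second derivatives $\lesssim2^{j(2-s)}$ on $\R^d$. So, for $s\le1$, \eqref{eq:geom} with $m=2$ bounds the second difference:
\[
  \Delta(v)+\Delta(2u-v)-2\Delta(u)\le A|u-v|^s .
\]
Dropping the nonnegative term $\Delta(2u-v)$ gives (c).
\end{proof}

The substitution $\tau$ matters only at $s=1$, where Besov functions need not be Lipschitz. Without it, (c) would fail at a boundary maximum such as that of $x\log x$ at $0$.

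\subsection{Problem Setup}

A procedure makes queries $X_1,\dots,X_T\in\X$ and observes $Y_t=f(X_t)+\xi_t$. Each query is a function of the earlier observations and of an independent random seed. The simple and cumulative regrets are
\[
  R_S:=\E\bigl[f^*-f(X_T)\bigr],\qquad R_C:=\E\sum_{t=1}^T\bigl(f^*-f(X_t)\bigr).
\]

In the \emph{noiseless case}, $\xi_t=0$. We write $M_{S,T}(\F)$ and $M_{C,T}(\F)$ for the infima, over procedures, of $\sup_{f\in\F}R_S$ and $\sup_{f\in\F}R_C$.

In the \emph{noisy case}, the $\xi_t$ are IID with a law in $\subG$. This means that $\E e^{\theta\xi_t}\le e^{\theta^2\eta^2/2}$ for all $\theta\in\R$, so the noise has mean zero and variance at most $\eta^2$. In $M_{S,T}(\F,\subG)$ and $M_{C,T}(\F,\subG)$, the supremum also runs over the noise law. Each infimum is taken for given $\F$, $T$, and $\eta$, so procedures may depend on these.

\section{Related Work}\label{sec:related}

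We know of no earlier complete proof of the corrected theorem. We therefore compare each part of our argument with the simplest proof we know of the corresponding special case.

For \emph{lower bounds}, hiding a bump in one of many places is standard \citep{bull,sbc,singh}. With noise, these proofs continue with the chain rule for Kullback--Leibler divergence and an information inequality; \citet{cai} give a streamlined version. We instead restrict the likelihood ratio to an event on which the bump is rarely sampled, an idea going back to \citet{lr} and \citet{mt}. One application of Cauchy--Schwarz then suffices, and the same event serves for both regrets.

Under \emph{cumulative regret}, the closest work is that of \citet{ol}, on Lipschitz objectives. Without noise, they obtain the sharp rate, including constant regret for $d=1$. They do so by proving a separation inequality for the queries of the Piyavskii--Shubert algorithm and packing disjoint cubes around those queries. With noise, they add confidence bounds at many scales and lose a logarithmic factor. That factor can be avoided by running the MOSS algorithm \citep{ab} on a grid; see \citet[Proposition~1]{hadiji} and \citet{ol}. This route rests on the analysis of MOSS, whose usual proof needs a peeling argument. It also queries every grid point, which is too costly when $\eta$ is small.

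We use the optimistic tree search of \citet{munos}, with a uniformly random point in each cube, as \citet{aos} used on a fixed grid. Randomization lets us replace packing by the fact that the mean gap of a cube is the average of the mean gaps of its children. With noise, we add a bonus proportional to $1/n$, a form used for finitely many arms by \citet{szz}. We pay for the underestimation of the optimum in expectation, as in the analysis of MOSS \citep[Chapter~9]{ls}. With this bonus the noise only has to stay below straight lines, so there is no peeling. Lemma~\ref{lem:class}(c) resembles the weak Lipschitz condition of \citet{bmss}. The substitution $\tau$ and the proof of Lemma~\ref{lem:class}(b) are classical in approximation theory.

Under \emph{simple regret} with noise and arbitrary $s$, \citet{wbs} and \citet{ptpk} use local polynomial regression. This requires control of random design matrices and uniform deviation bounds, and it loses logarithmic factors. We use Lagrange interpolation followed by a knockout tournament, and need only the variance of the noise. Tournaments with longer matches in later rounds appear in \citet{frpu} and \citet{fops}, and are closely related to median elimination \citep{emm}.

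As for \emph{the logarithmic factor}, \citet{ol} have already observed that the form of Fano's lemma in \citet{singh} reverses the arguments of the divergence. Theorem~3 of \citet{ptpk} also asserts a lower bound with this factor for sequential procedures. For optimization of $f$ itself under Gaussian noise, that assertion is incompatible with Theorem~\ref{thm:noisy} below, and with the MOSS bound above. We have not examined its proof. Their upper bounds are unaffected.

In summary, \textbf{this paper contributes}:
\begin{enumerate}
\item A complete proof of all four minimax rates that needs no embedding theorem, information inequality, packing of query points, peeling, or regression theory. The main new step is the averaging argument of Lemma~\ref{lem:search}.
\item The correct form of the noisy theorem, with constants independent of $\eta$, including simple regret for $s>1$ and the non-Lipschitz Besov balls at $s=1$.
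\end{enumerate}

\section{Noiseless Case}\label{sec:noiseless}

We begin with Theorem~4 of \citet{singh}. The three lemmas in its proof will be reused, unchanged, in the noisy case.

\begin{theorem}[Minimax Rates without Noise]\label{thm:noiseless}
Let $\F$ be $\B^\sigma_{p,q}(\X,L)$ or $\C^s(\X,L)$, where $s=\sigma-d/p>0$. Then
\[
  M_{S,T}(\F)\asymp T^{-s/d},\qquad\text{and, if } s\le1,\qquad M_{C,T}(\F)\asymp T^{1-s/d}.
\]
\end{theorem}

\begin{remark}
\citet[Remark~6]{singh} passes between the two regrets through the inequality $M_{C,T}\ge\sum_{t\le T}M_{S,t}$. This fails in general: at $s=d=1$ its left side is bounded and its right side is not. We bound each regret directly.
\end{remark}

The first lemma finds a bump that the procedure neglects. Write $P_f$ for the law of the seed and the observations when the objective is $f$.

\begin{lemma}[A Neglected Bump]\label{lem:bump}
Fix a procedure, a noise law (possibly zero), and an integer $K\ge4$. Let $\gamma=aK^{-s/d}$. There are $g\in\F$ and an event $E$, determined by the queries, such that $P_0(E)\ge1/4$ and
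\[
  \sum_{t=1}^Tg(X_t)^2\le\lfloor2T/K\rfloor\gamma^2\quad\text{on }E .
\]
For the objective $g$, the regrets satisfy $R_S\ge\gamma P_g(E)$ and $R_C\ge\frac12T\gamma P_g(E)$.
\end{lemma}

\begin{proof}
Take $g_1,\dots,g_K$ from Lemma~\ref{lem:class}(a). Let $E_i$ be the event that the support of $g_i$ receives at most $2T/K$ queries and does not contain $X_T$. At most $K/2$ supports receive more than $2T/K$ queries, and at most one contains $X_T$. So at least $K/2-1\ge K/4$ of the events $E_i$ always occur, and $P_0(E_i)\ge1/4$ for some $i$. Take $g=g_i$ and $E=E_i$. On $E$, at most $\lfloor2T/K\rfloor\le T/2$ queries lie in the support of $g$. Each of the others, including the last, has regret $\gamma$.
\end{proof}

The second lemma nearly maximizes $f$ within a single cube.

\begin{lemma}[A Candidate in Each Cube]\label{lem:cand}
Let $z_1,\dots,z_{r^d}$ be the equispaced $r\times\dots\times r$ grid in a dyadic cube $Q$. Given numbers $y_i$, let $\hat f$ be the polynomial of degree less than $r$ in each variable with $\hat f(z_i)=y_i$. Let the \emph{candidate} $\hat x$ maximize $\hat f$ over $Q$. Then, for $f\in\F$,
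\[
  \max_Qf-f(\hat x)\lesssim h_Q^s+\sum_i|y_i-f(z_i)| .
\]
\end{lemma}

\begin{proof}
Let $\tilde f$ be the polynomial from Lemma~\ref{lem:class}(b). Then $\hat f-\tilde f=\sum_i(y_i-\tilde f(z_i))\ell_i$, where $\ell_i$ are the Lagrange polynomials of the grid. By scaling, $\sup_Q|\ell_i|$ does not depend on $Q$. Hence $\sup_Q|\hat f-f|\lesssim h_Q^s+\sum_i|y_i-f(z_i)|$. Maximizing $\hat f$ in place of $f$ loses at most twice this supremum.
\end{proof}

The third lemma concerns cumulative regret. Here, to \emph{sample} $u$ means to query $f$ at $\tau(u)$. This observes $F(u)$, plus any noise, at regret $\Delta(u)$. A \emph{dyadic search} maintains a partition of $\X$ into dyadic cubes, starting from $\{\X\}$. Based on its past observations, it may \emph{split} a cube, replacing it by its children. Whenever a cube $Q$ is created, $\X$ included, the search draws a fresh uniform point $u_Q\in Q$ and samples it.

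\begin{lemma}[Cost of a Dyadic Search]\label{lem:search}
Let $s\le1$. If a dyadic search ends, after a bounded number of splits, with a partition $\Pi$, then
\[
  \E\sum_{Q\text{ created}}\Delta(u_Q)\le2\,\E\sum_{Q\in\Pi}\sup_Q\Delta
  \qquad\text{and}\qquad
  \sum_{Q\in\Pi}h_Q^s\le(\#\Pi)^{1-s/d}.
\]
\end{lemma}

\begin{proof}
Let $m_Q$ be the mean of $\Delta$ over $Q$, and let $\Sigma$ be the sum of $m_Q$ over all created cubes. Since $u_Q$ is drawn after the decision to create $Q$, the first expectation equals $\E\Sigma$. The mean over a cube is $2^{-d}$ times the sum of the means over its children. So the cubes that were split contribute at most $\Sigma/2$ to $\Sigma$, and the remaining cubes, which form $\Pi$, contribute at least $\Sigma/2$. This proves the first inequality. The second is Jensen's inequality, because $\sum_{Q\in\Pi}h_Q^d=1$ and $s/d\le1$.
\end{proof}

For the analysis, fix nested dyadic cubes $Q_0^*\supset Q_1^*\supset\cdots$, one of each level, that contain $u^*$. Every partition in a dyadic search includes one of them. Lemma~\ref{lem:class}(c) with $u=u^*$ gives
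\begin{equation}\label{eq:chain}
  \Delta\le A2^{-js}\quad\text{on }Q_j^* .
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:noiseless}]
\emph{Lower bounds.} Apply Lemma~\ref{lem:bump} with $K=4T$. If $E$ occurs in the run on the objective $0$, then $g$ vanishes at every query, so the run on $g$ with the same seed is identical. Thus $P_g(E)\ge1/4$, and both lower bounds follow.

\emph{Simple regret.} Take the finest dyadic level whose number $K$ of cubes satisfies $(r^d+1)K<T$. In each cube, evaluate $f$ on the grid and then at the candidate of Lemma~\ref{lem:cand}. Spend the remaining queries at the best candidate. Applying that lemma to a cube containing a maximizer of $f$ gives $R_S\lesssim K^{-s/d}\asymp T^{-s/d}$.

\emph{Cumulative regret.} Run the dyadic search that, at each step, splits the cube with the largest index $F(u_Q)+Ah_Q^s$. Gaps are nonnegative, so it suffices to bound the regret of $T$ steps, which include the first $T$ queries. By \eqref{eq:chain}, some index is always at least $f^*$. So every cube $P$ that is split has $\Delta(u_P)\le Ah_P^s$. If $Q$ is a child of $P$, Lemma~\ref{lem:class}(c) gives $\sup_Q\Delta\le3Ah_P^s\le6Ah_Q^s$. Since $\#\Pi\le2^dT$, Lemma~\ref{lem:search} yields $R_C\le12A(2^dT)^{1-s/d}$.
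\end{proof}

\section{Noisy Case}\label{sec:noisy}

We now add noise to each of the three arguments. The only concentration inequality needed is the following classical one.

\begin{lemma}[Crossing a Line]\label{lem:line}
Let $S_n$, $n\ge0$, be the partial sums of IID variables with a law in $\subG$, where $\eta>0$. For $x,y>0$,
\[
  \Pr[\,S_n\ge x+ny\text{ for some }n\,]\le e^{-2xy/\eta^2},
\]
and the same holds for $-S_n$.
\end{lemma}

\begin{proof}
With $\theta=2y/\eta^2$, the process $e^{\theta(S_n-ny)}$ is a nonnegative supermartingale starting at $1$. By optional stopping, it reaches $e^{\theta x}$ with probability at most $e^{-\theta x}$. The class $\subG$ is closed under negation.
\end{proof}

\begin{theorem}[Minimax Rates with Noise]\label{thm:noisy}
Let $\F$ be $\B^\sigma_{p,q}(\X,L)$ or $\C^s(\X,L)$, where $s=\sigma-d/p>0$. Uniformly over $0<\eta^2\le T$,
\[
  M_{S,T}\bigl(\F,\subG\bigr)\asymp\rho=\max\Bigl\{(\eta^2/T)^{\frac{s}{2s+d}},\ T^{-s/d}\Bigr\},
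\]
and, if $s\le1$,
\[
  M_{C,T}\bigl(\F,\subG\bigr)\asymp T\rho=\max\Bigl\{\eta^{\frac{2s}{2s+d}}\,T^{\frac{s+d}{2s+d}},\ T^{1-s/d}\Bigr\}.
\]
\end{theorem}

This is Theorem~9 of \citet{singh} with the factor $(\log(T/\eta^2))^{s/(2s+d)}$ removed from the first term of each maximum. For fixed $\eta$ that factor tends to infinity, so the original lower bounds fail for every admissible $\sigma,p,q,d$. The condition $\eta^2\le T$ is implicit in the original statement, whose logarithm is otherwise negative.

\begin{proof}
All three parts use about $\kappa:=\rho^{-d/s}$ bumps or cubes. The definition of $\rho$ and the condition $\eta^2\le T$ give $\kappa\ge1$ and
\begin{equation}\label{eq:kappa}
  \kappa\le T,\qquad \eta^2\kappa\le T\rho^2,\qquad\text{with equality in at least one of the two.}
\end{equation}

\medskip\noindent\emph{Lower bounds.} Take $N(0,\eta^2)$ noise and apply Lemma~\ref{lem:bump} with $K=\lceil4\kappa\rceil$, so that $\gamma\asymp\rho$ and $\gamma\le\rho$. If $\kappa=T$, then $\lfloor2T/K\rfloor=0$. Otherwise $2T\gamma^2/K\le T\rho^2/(2\kappa)=\eta^2/2$. In both cases, $\sum_tg(X_t)^2\le\eta^2/2$ on $E$. The densities of $P_g$ and $P_{-g}$ with respect to $P_0$ are
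\[
  \Lambda_\pm=\exp\Bigl(\eta^{-2}\sum_t\bigl(\pm g(X_t)Y_t-\tfrac12g(X_t)^2\bigr)\Bigr),
\]
so $\Lambda_+\Lambda_-\ge e^{-1/2}\ge1/2$ on $E$. Writing $\E_0$ for expectation under $P_0$, Cauchy--Schwarz gives
\[
  \tfrac1{16}\le P_0(E)^2\le2\Bigl(\E_0\bigl[1_E\sqrt{\Lambda_+\Lambda_-}\,\bigr]\Bigr)^2\le2\,\E_0[1_E\Lambda_+]\,\E_0[\Lambda_-]=2P_g(E).
\]
By Lemma~\ref{lem:bump}, $R_S\ge\gamma/32$ and $R_C\ge T\gamma/64$ for the objective $g$.

\medskip\noindent\emph{Simple regret.} Let $C_0=r^d+301$ and $T\ge C_0$. Take the finest dyadic level whose number $K$ of cubes is at most $\min\{\kappa,T/C_0\}$, and let $n=\lfloor T/(C_0K)\rfloor\ge1$. By \eqref{eq:kappa}, $K\asymp\kappa$ and $\eta/\sqrt n\lesssim\eta\sqrt{\kappa/T}\le\rho$.

In each cube, query each grid point $n$ times, and form the candidate of Lemma~\ref{lem:cand} from the sample means. Then run a knockout tournament among the $K$ candidates. In round $k=1,\dots,\log_2K$, pair the survivors, query each of them $k^4n$ times afresh, and keep the member of each pair with the larger sample mean. All of this takes at most
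\[
  r^dKn+Kn\sum_{k\ge1}2^{1-k}k^4=(r^d+300)Kn<T
\]
queries. Spend the rest at the champion.

Let $x_0$ be the candidate of a fixed cube containing a maximizer of $f$. By Lemma~\ref{lem:cand}, $\E[f^*-f(x_0)]\lesssim K^{-s/d}+\eta/\sqrt n$. Let $x_k$ be the winner of the match that $x_{k-1}$ plays in round $k$, so that the last $x_k$ is the champion. The loss $f(x_{k-1})-f(x_k)$ is at most the absolute difference of the two noise averages in that match. This difference has second moment at most $2\eta^2/(k^4n)$. Therefore
\[
  R_S\lesssim K^{-s/d}+\frac{\eta}{\sqrt n}\Bigl(1+\sum_{k\ge1}k^{-2}\Bigr)\lesssim\rho .
\]

\medskip\noindent\emph{Cumulative regret.} Let $J$ be the least positive integer with $K:=2^{Jd}\ge\kappa$, and put $\eps=2^{-Js}$ and $b=\eta^2/\eps$. Then $K\asymp\kappa$ and $\eps\asymp\rho$, so \eqref{eq:kappa} gives
\begin{equation}\label{eq:budget}
  Kb+K\eps+T\eps\lesssim T\rho .
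\end{equation}
Run a dyadic search in which a cube $Q$ whose point $u_Q$ has been sampled $n$ times, with sample mean $\bar Y_Q$, has index
\[
  \bar Y_Q+b/n+2Ah_Q^s .
\]
At each step, select the cube of the current partition with the largest index. Split it if its level is less than $J$, and otherwise sample $u_Q$ again. As before, it suffices to bound the regret of $T$ steps.

Since the noise is IID, we may generate it by giving each cube of level at most $J$ its own independent noise sequence, which the samples of $u_Q$ use in order. Let $S_{Q,n}$ be the partial sums of this sequence, and define the nonnegative variables
\[
  W_Q=\sup_{n\ge0}\,(S_{Q,n}-n\eps),\qquad
  V=\max_{0\le j\le J}\ \sup_{n\ge1}\Bigl(-\frac{S_{Q_j^*,n}+b}{n}-A2^{-js}\Bigr)_+ .
\]
For $w,v>0$, Lemma~\ref{lem:line} and $A\ge1$ give
\[
  \Pr[W_Q>w]\le e^{-2w/b},\qquad
  \Pr[V>v]\le\sum_{j=0}^Je^{-2(v+A2^{-js})/\eps}\le e^{-2v/\eps}\sum_{k\ge0}e^{-2\cdot2^{ks}} .
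\]
Hence $\E W_Q\le b/2$ and $\E V\lesssim\eps$.

By \eqref{eq:chain} and the definition of $V$, the cube $Q_j^*$ in the current partition has index at least $f^*-V$. So the selected cube does too. If $Q$ is selected when it has $n$ samples, then $\bar Y_Q\le F(u_Q)+\eps+W_Q/n$. Since $\eps\le Ah_Q^s$, it follows that
\begin{equation}\label{eq:selected}
  n\,\Delta(u_Q)\le W_Q+b+n\,(V+3Ah_Q^s).
\end{equation}
This inequality bounds the regret of both the repeated samples and the first samples.

A cube of level $J$ that is selected $n\ge1$ times in all receives $n$ repeated samples, and has $n$ samples when it is last selected. These numbers $n$ add up to at most $T$. By \eqref{eq:selected}, the repeated samples have expected total regret at most
\[
  \sum_{Q\text{ of level }J}\E[W_Q+b]+T\,\E[V+3A\eps]\lesssim Kb+T\eps .
\]

Each cube $Q$ of the final partition $\Pi$ has a parent $P$, which was selected with $n=1$. Lemma~\ref{lem:class}(c) and \eqref{eq:selected} give
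\[
  \sup_Q\Delta\le2\Delta(u_P)+Ah_P^s\le2(W_P+b+V)+14Ah_Q^s .
\]
Each parent has $2^d$ children, there are fewer than $K$ cubes of level less than $J$, and $\#\Pi\le K$. By Lemma~\ref{lem:search}, the first samples therefore have expected total regret at most
\[
  2^{d+2}\sum_{P\text{ of level}<J}\E[W_P+b+V]+28AK^{1-s/d}\lesssim Kb+K\eps .
\]
Adding the two contributions and using \eqref{eq:budget} gives $R_C\lesssim T\rho$.
\end{proof}

The proof also shows why no logarithm appears. Estimating $f$ accurately on all $K$ cubes at once would cost a factor $\sqrt{\log K}$, and neither procedure does this. The tournament loses only along one path through the bracket. The search needs optimism only along one chain of cubes, and it pays for overestimating any other cube through the expectation of $W_Q$.

\section{Conclusion}\label{sec:conclusion}

Besov and H\"older balls with the same value of $s$ have the same minimax regret, up to constants, because both satisfy Lemma~\ref{lem:class} and the proofs use nothing else about them. Disjoint bumps give the lower bounds, local polynomial approximation gives the bound on simple regret, and a one-sided inequality for the gap gives the bound on cumulative regret. This confirms the main conclusion of \citet{singh}, with noisy rates that are smaller by a logarithmic factor than those originally stated.

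Like the original theorems, our upper bounds on cumulative regret are restricted to $s\le1$, although the lower bounds hold for all $s>0$. For $s>1$ and a fixed noise level, \citet{lws} attain the rate up to logarithmic factors. It would be interesting to know whether a dyadic search combined with local interpolation removes those factors as well.

\end{document}
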